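# An Energy Sharing Game with Free-Form Bid Curves: A Noise Threshold of Order 1/N for Efficiency under Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy sharing mechanisms usually confine each prosumer to a one-parameter family of bids, because free-form bid curves admit very inefficient equilibria. This paper shows that in a large sharing market a trace of uncertainty can replace that restriction. We consider $N$ prosumers at one node, with smooth, strongly convex disutilities and independent private information. They bid continuous monotone curves within a band of grid tariffs. The net load is a bounded, centered noise with a smooth density, whose size is $\sigma$ times one prosumer's trading limit. Once $N\sigma$ exceeds a constant, every Bayes–Nash equilibrium, pure or mixed, loses $O(1/N+1/(N\sigma)^2)$ per prosumer. For pure equilibria under complete information the loss is $O(1/N)$ throughout this range, and this rate cannot be improved in general. If $N\sigma$ is small enough, an equilibrium can forgo almost all gains from trade. Self-balancing is essential: when a load of order $N$ is procured from the prosumers instead, a constant loss per prosumer can survive noise of any fixed size.

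## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$ | Number of prosumers. |
| $C_i,\ md_i$ | Disutility and marginal disutility of prosumer $i$. |
| $\underline c,\ \overline c$ | Bounds on the slope of $md_i$. |
| $y_i(\cdot),\ b_i(\cdot)$ | Price-taking curve and bid curve of prosumer $i$. |
| $S(\cdot)$ | Sum of the bid curves. |
| $L$ | Slope limit on bids, possibly infinite. |
| $\xi,\ \sigma,\ \rho$ | Imbalance noise, its size and its density. |
| $\lambda,\ x_i$ | Sharing price and net sale of prosumer $i$. |

## I. Introduction

A prosumer may sell energy in one hour and buy it in the next, so a local market should let the bids decide who takes which side. Chen, Mei, Zhou, Low, Wei and Liu [1] built such a market from affine supply-demand functions. The slope is fixed and each prosumer chooses only the intercept. They showed that the equilibrium price is the average marginal disutility and that the price of anarchy is $1+O(1/N)$.

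It is natural to ask whether this efficiency comes from sharing or from the fixed slope. Power exchanges accept whole curves, and a prosumer with several devices has no reason to find a prescribed slope suitable. Yet curve bidding has long been known to support collusive-looking equilibria [4], [5], in which everyone bids steeply because everyone else does. Earlier responses fall into three groups.

**Parameterized bids.** Johari and Tsitsiklis [2] restrict suppliers to a scalar family and obtain a price of anarchy of $1+1/(N-2)$. The sharing mechanisms of [1], [3] take the same approach. Their guarantees do not cover other curves.

**Selected equilibria or modified rules.** Uncertainty yields a unique equilibrium in symmetric models when demand has unbounded support [5] or can exhaust capacity [6]. Much of the literature studies linear equilibria only, as in [7]. Others change the auction, through discrete bid grids [8] or adjustable supply [9].

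**Large markets with substantial randomness.** Convergence to competitive outcomes holds under regularity conditions on the reported economy [10]. It also holds in double auctions of indivisible units with sufficiently dispersed private values [11], [12]. The closest results are those of Swinkels [13], Feldman et al. [14], and Cole and Tao [15], which cover all equilibria of one-sided auctions. In [14], each bidder is absent with constant probability and the relative loss is $O(N^{-1/2})$. In [15], the supply must be spread over many units. These two papers allow several goods and valuations that we do not cover. In both, the aggregate noise must be *large* compared with one trader.

We show that a sharing market needs only noise that is $N$ times *smaller* than one trader. The setting is one node, smooth strongly convex costs, independent information, continuous monotone bids and bounded smooth noise (Section II). There are three contributions.

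1) **Efficiency of all equilibria.** If $N\sigma\to\infty$, the loss per prosumer vanishes in every equilibrium. If $\sigma\ge N^{-1/2}$, the *total* loss is bounded. No symmetry, linearity or dispersion of private information is assumed, and no equilibrium is discarded.

2) **The order of the threshold.** For pure equilibria under complete information, the worst total loss falls from order $N$ to a bounded amount as $\sigma$ passes from $k/N$ to $K_0/N$, for constants $k$ and $K_0$.

3) **The role of self-balancing.** A one-sided procurement can lose order $N$ at any fixed noise level, while sharing the same load among the same prosumers loses a bounded amount.

Three ingredients are borrowed. The first-order calculus for curves goes back to [4], [16]. Bounding price impact by anti-concentration is the method of [12]–[14]. Adding all first-order conditions so that the trades cancel is how [1, Proposition 3] identifies its price. The new step is to apply that cancellation to a *tilt* of the curves. It then controls the price impact itself, which [1] fixes by assumption.

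Section II sets up the game and Section III states the efficiency results. Section IV gives lower bounds. Extensions, examples and conclusions follow in Sections V–VII, and the proofs are in the appendices.

## II. Game Model of Energy Sharing

### A. Energy Prosumers

As in [1], prosumer $i$ must deliver a load reduction $D_i$ and suffers disutility $f_i(p_i)$ from an output adjustment $p_i$. Write $x_i=p_i-D_i$ for his net sale, which is negative for a buyer. Put
$$C_i(x)=f_i(D_i+x)-f_i(D_i),\qquad md_i=C_i'.$$
The grid buys any amount at a feed-in tariff and sells any amount at a retail tariff. We normalize these tariffs to $0$ and $1$, and each prosumer's trading limit to $1$.

**A1.** There are constants $0<\underline c\le\overline c$ such that, for all real $x\neq x'$,
$$\underline c\le\frac{md_i(x)-md_i(x')}{x-x'}\le\overline c,\qquad md_i(-\tfrac12)\le0,\quad md_i(\tfrac12)\ge1 .$$

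Thus the price-taking curve $y_i=md_i^{-1}$ maps $[0,1]$ into $[-\frac12,\frac12]$. After a choice of units, A1 includes the quadratic costs with bounded coefficients used in [1].

**A2.** The costs $C_1,\dots,C_N$ are independent, with arbitrary commonly known distributions, and prosumer $i$ observes $C_i$. Deterministic costs give *complete information*.

**A3.** The market must cover an imbalance $\xi=\sigma\xi_0$, with $\sigma>0$, independent of costs and bids. The variable $\xi_0$ has mean zero and an absolutely continuous density $\rho_0$ on $\mathbb R$ that vanishes outside $[-1,1]$. Moreover,
$$A:=\Big(\int_{\rho_0>0}|\rho_0'|^3\rho_0^{-2}\Big)^{1/3}<\infty .$$

An example is $\rho_0(z)\propto(1-z^2)^3$ on $[-1,1]$. We write $\rho$ and $F$ for the density and distribution function of $\xi$.

### B. Energy Sharing Mechanism

Fix $L\in[N^4,\infty]$. Let $\mathcal B$ be the set of continuous nondecreasing functions $[0,1]\to[-1,1]$ with Lipschitz constant at most $L$. The choice $L=\infty$ imposes no slope limit.

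**Step 1:** Each prosumer submits a curve $b_i\in\mathcal B$. Put $S=\sum_ib_i$.

**Step 2:** The imbalance is realized and the platform sets
$$\lambda=\sup\{t\in[0,1]:S(t)<\xi\},\qquad \sup\emptyset=0 .$$

**Step 3:** Prosumer $i$ sells $x_i=b_i(\lambda)$ and earns $u_i(\lambda,x_i)$, where $u_i(t,x)=tx-C_i(x)$. The grid supplies $\xi-S(\lambda)$.

For $t<1$ we have $\lambda>t$ if and only if $S(t)<\xi$. Also,
$$S(\lambda)\le\xi\ \text{ if }\lambda>0,\qquad S(\lambda)\ge\xi\ \text{ if }\lambda<1 . \tag{1}$$
For given bids, (1) determines $\lambda$ for all but countably many $\xi$.

**Definition 1** (Equilibrium). A strategy chooses $b_i$ from $C_i$ and private randomization. An *equilibrium* is a strategy profile in which no prosumer can raise his expected profit by changing strategy. It is *pure* if nobody randomizes.

**Definition 2** (Loss). The social cost of an allocation is $SC(x)=\sum_iC_i(x_i)+(\xi-\sum_ix_i)^+$. The total loss of a strategy profile is
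$$\mathrm{Loss}=\mathbb E\big[SC(x)-\min_{x'}SC(x')\big].$$

## III. Properties of the Sharing Game

### A. Existence of Equilibrium

**Proposition 1.** Under A1–A3, an equilibrium exists whenever $L<\infty$.

This is a standard consequence of [17]; see Appendix A. Sections IV and VI give equilibria for $L=\infty$.

### B. Social Efficiency

The main result is the following.

**Proposition 2.** Assume A1–A3. There are constants $K_0,K_1$, depending only on $\underline c,\overline c,A$, such that for $\sigma\ge K_0/N$ every equilibrium satisfies
$$\mathrm{Loss}\ \le\ \frac1{2\underline c}\sum_i\mathbb E\big(\lambda-md_i(x_i)\big)^2\ \le\ K_1\Big(1+\frac1{N\sigma^2}\Big). \tag{2}$$

Appendix B contains the proof. Suppose the expected first-best gains from trade, $\mathbb E[SC(0)-\min SC]$, are of order $N$. Then every equilibrium realizes a fraction
$$1-O\Big(\frac1N+\frac1{(N\sigma)^2}\Big)$$
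of them. For $\sigma\ge N^{-1/2}$ this is the order proved in [1], [2] for scalar bids.

The intuition is as follows. A prosumer can tilt his curve, selling a little more at high prices and buying a little more at low prices. He then profits from price variation, but he also moves the price at which his existing position is settled. These positions add up to $\xi$, so the second effect almost disappears when we sum over prosumers. In equilibrium the price must therefore be very stable. A price that barely responds to noise also barely responds to one prosumer, who then gains little by withholding.

### C. Pure Equilibria under Complete Information

For the solution concept of [1], the second term of (2) can be removed.

**Proposition 3.** Assume A1–A3 with deterministic costs. There are constants $K_0,K_1$, depending only on $\underline c,\overline c,A$, such that for $\sigma\ge K_0/N$ every pure equilibrium has $\mathrm{Loss}\le K_1$.

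The proof is in Appendix C.

## IV. Impacts of Noise and Market Structure

In this section A3 holds and the costs are deterministic, of the form
$$C_i(x)=x^2+\theta_ix,\qquad\theta_i\in[0,1]. \tag{3}$$
They satisfy A1 with $\underline c=\overline c=2$.

**Proposition 4.**

1. Let half of the prosumers have $\theta_i=0$ and half have $\theta_i=1$, so that the first-best gains are $N/16+O(\sigma)$. For each $\delta\in(0,\frac14)$ there is $k>0$ such that, for all large even $N$ and all $\sigma\le k/N$, some pure equilibrium has
$$\mathrm{Loss}=N(\tfrac14-\delta)^2+O(\sigma).$$
2. Let $L=\infty$, $N\ge3$ and $\sigma\le\frac1{32}$. If $\theta_1=0$ and all other $\theta_i=\frac12$, some pure equilibrium has $\mathrm{Loss}\ge1/2312$.

Appendix D gives the constructions. Part 1 shows that the threshold has order $1/N$: for small $\delta$, nearly all gains are lost below it. Part 2 shows that the bounded total loss in Propositions 2 and 3 cannot be replaced by a vanishing one.

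Next we give the market a large net load, as in a conventional procurement auction.

**Proposition 5.** Replace $\xi$ by $3N/16+\xi$ in the mechanism and in the social cost. For each $\bar\sigma>0$ there is $k>0$ with the following property. For all large even $N$ and all $\sigma\le\bar\sigma$, there are costs (3) with $\theta_i\le\frac12$ and a pure equilibrium in which every prosumer sells and $\mathrm{Loss}\ge kN$.

The proof is in Appendix E.

## V. Possible Extensions

1) **Artificial noise.** If there is no physical imbalance, the platform can place a random order $\xi$ and settle it with the grid. This changes every social cost by at most $\sigma$. Propositions 2 and 3 then hold against the noise-free optimum, with $2\sigma$ added to the loss.

2) **Intermediate noise.** For mixed equilibria or private information with $1/N\ll\sigma\ll N^{-1/2}$, we do not know whether the second term of (2) is needed.

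3) **Other models.** Network constraints, storage, step bids, binding device limits and correlated private information are not covered. The constants have not been optimized.

## VI. Illustrative Examples

### A. Benchmark Case

Take costs (3) with private $\theta_i\in[\frac14,\frac34]$, and let $N\ge3$ and $\sigma\le N/16$. By Lemma 5 in Appendix D, the bids
$$b_i(t)=\frac{N-2}{2(N-1)}(t-\theta_i)$$
are mutual best responses for every realization of the costs and the noise. So curves of the form used in [1] arise as one equilibrium, with an endogenous slope. For $\sigma\ge K_0/N$, Proposition 2 covers all the other equilibria as well.

### B. Sharing versus Procurement

Take the prosumers of Proposition 5 with $\sigma=1$ and $N$ large. If the utility auctions the load $3N/16$, the loss can be $kN$. Suppose it instead assigns the obligation $D_i=3/16$ to each prosumer and lets them share. The planner's problem is unchanged, and the costs again have the form (3), with $\theta_i+\frac38$ in place of $\theta_i$. By Proposition 2, every equilibrium now has bounded total loss.

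## VII. Conclusion

For smooth, strongly convex costs and independent information, a large single-node sharing market does not need a prescribed bid shape to be nearly efficient. Smooth imbalance noise that is large compared with $1/N$ of one prosumer's trading limit suffices in every equilibrium, and noise below a small multiple of $1/N$ does not. The reason is that the prosumers' positions sum to almost zero, a property that one-sided procurement lacks.

## Appendix A: Proof of Proposition 1

By [17, Theorem 1], a game with independent types, compact metric type and action spaces, and continuous payoffs has an equilibrium. For $L<\infty$, the set $\mathcal B$ is compact in the uniform norm. The costs allowed by A1, restricted to $[-1,1]$, form a compact subset of $C^1$.

If bids converge uniformly, every limit point of the prices satisfies (1) for the limiting bids. Hence the prices converge for almost every $\xi$, and profits averaged over $\xi$ are continuous in costs and bids. ∎

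## Appendix B: Proof of Proposition 2

### 1) Notation and elementary facts

Fix an equilibrium and assume $\sigma\ge1/N$. The letter $K$ denotes constants depending only on $\underline c,\overline c,A$, which may change from line to line. They do not depend on $K_0\ge1$, which is chosen last. We write $\|\cdot\|$ for the $L^2$ norm. The pairs $\omega_i=(C_i,b_i)$ are independent, and $\mathbb E_\xi$ denotes expectation with all of them fixed. Put
$$m_i(t)=t-md_i(b_i(t)),\quad m_i=m_i(\lambda),\quad\Lambda=\sum_i\mathbb Em_i^2,\quad\bar\lambda=\mathbb E\lambda,\quad\eta=\|\lambda-\bar\lambda\| .$$
Since $|m_i(t)|\le K$, we have $\Lambda\le KN$. We may therefore assume that $N$ exceeds any fixed constant. In particular $y_i\in\mathcal B$.

Let $B_i=u_i(\lambda,y_i(\lambda))-u_i(\lambda,x_i)$. By A1,
$$m_i^2/(2\overline c)\le B_i\le m_i^2/(2\underline c). \tag{B.1}$$
Every allocation $x'$ satisfies $SC(x')\ge\lambda\xi-\sum_iu_i(\lambda,x_i')$, with equality at $x$ by (1). Hence $\mathrm{Loss}\le\sum_i\mathbb EB_i$, which proves the first inequality in (2). It remains to bound $\Lambda$.

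We use the following consequence of (1) and the monotonicity of the other bids.

**(M)** If a prosumer's deviation lowers the price, his sale does not fall. If it raises the price, his sale does not rise.

*Reference quantities.* Let $\mu(t)=\mathbb ES(t)$. Let $t_*$ be a zero of $\mu$ if one exists. Otherwise let $t_*=1$ if $\mu<0$, and $t_*=0$ if $\mu>0$. Put
$$\hat x_i=b_i(t_*),\qquad Y=S(t_*)-\mu(t_*),\qquad s=\|Y\|\le\sqrt N .$$
For $t=\lambda$, and for every $t$ with $\rho(S(t))>0$,
$$\sum_i|b_i(t)-\hat x_i|=|S(t)-S(t_*)|\le|Y|+\sigma . \tag{B.2}$$
Indeed, if $t>t_*$ then $S(t)\le\sigma$ and $\mu(t_*)\ge0$. The case $t<t_*$ is symmetric.

Put $g_i=\bar\lambda-md_i(\hat x_i)$, $G=\sum_ig_i^2$ and $H=\mathbb EG\le KN$. The $g_i$ are independent and bounded by $K$, and
$$|m_i(t)-g_i|\le|t-\bar\lambda|+\overline c\,|b_i(t)-\hat x_i| . \tag{B.3}$$
Since $|x_i-\hat x_i|\le2$, it follows that
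$$W:=\sum_i(m_i-g_i)^2\le2N(\lambda-\bar\lambda)^2+K(|Y|+\sigma). \tag{B.4}$$

*Price impact.* Given the bids, $\lambda$ has distribution function $F(S(t))$ on $[0,1)$. So for continuous $\varphi\ge0$,
$$\sum_i\int_0^1\rho(S)\,\varphi\,db_i=\int_0^1\varphi\,dF(S)\le\mathbb E_\xi\varphi(\lambda). \tag{B.5}$$
Let $\lambda(z)$ be the price when $\xi=z$. For $t<1$ we have $\rho(S(t))=-\int\rho'(z)\mathbf 1\{\lambda(z)>t\}\,dz$. Since $\int\rho'=0$, every $\Psi\in C^1$ satisfies
$$\int_0^1\rho(S(t))\Psi'(t)\,dt=-\int\rho'(z)\Psi(\lambda(z))\,dz . \tag{B.6}$$
Define the price impact $\kappa=\int_0^1\rho(S(t))\,dt$. Taking $\Psi(t)=t-\bar\lambda$ and using Cauchy–Schwarz and A3 gives
$$\|\kappa\|\le A\eta/\sigma . \tag{B.7}$$

### 2) First-order conditions

For a continuous function $h$ determined by $\omega_i$, define
$$\Delta_i(h)=\mathbb E[h(\lambda)m_i]-\mathbb E\int_0^1\rho(S)\,h\,b_i\,dt-\mathbb E\int_0^1\rho(S)\,h\,m_i(t)\,db_i .$$
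We call the two integrals the *price term* and the *share term*.

**Lemma 1.**

(a) $\Delta_i(y-b_i)\le0$ for every $y\in\mathcal B$ determined by $\omega_i$.

(b) $\Delta_i(1)=0$.

(c) $\Delta_i(t-\ell)\le KN^{-3}$ for every $\ell\in[0,1]$ determined by $\omega_i$.

*Proof.* Suppose $|h|\le2$ and $b_i+\varepsilon h$ is nondecreasing for $0\le\varepsilon\le\frac14$. Let $\lambda_\varepsilon$ be the resulting price. Then $\lambda_\varepsilon\to\lambda$ almost surely as $\varepsilon\downarrow0$.

The function $U(t)=u_i(t,b_i(t))$ is continuous, has total variation at most $K$, and satisfies $dU=b_i\,dt+m_i(t)\,db_i$. The new profit is
$$U(\lambda_\varepsilon)+\varepsilon h(\lambda_\varepsilon)m_i(\lambda_\varepsilon)+O(\varepsilon^2),$$
and
$$\mathbb E_\xi U(\lambda_\varepsilon)=U(1)-\int_0^1F(S+\varepsilon h)\,dU .$$
By dominated convergence, the expected profit has right derivative $\Delta_i(h)$ at $\varepsilon=0$. Since $\mathcal B$ is convex, (a) follows.

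Next, $|x_i|\le\frac12$ almost surely. To see this, let $i$ clip his bid to $[-\frac12,\frac12]$. When $|x_i|\le\frac12$, the old price still satisfies (1), so the outcome is almost surely unchanged. When $x_i>\frac12$, the price does not fall and he sells $\frac12$. This is strictly better, because $md_i>1$ beyond $\frac12$. The case $x_i<-\frac12$ is symmetric.

By (M), the bid $b_i+\varepsilon h$ changes his sale by at most $2\varepsilon$. Clipping this bid to $[-1,1]$ therefore almost surely leaves its outcome unchanged. So $\Delta_i(h)\le0$ whenever $b_i+\varepsilon h$ is nondecreasing and obeys the slope limit.

Taking $h=\pm1$ gives (b). For (c), take $h=t-\ell-b_i/L$, with $1/\infty=0$. Since $\sup\rho\le A/\sigma\le AN$, we have $|\Delta_i(b_i)|/L\le KN/L\le KN^{-3}$. ∎

### 3) The price is stable

**Lemma 2.**

(a) $N\eta\le K(1+s+\sigma+\sqrt H)\le K(\sqrt N+\sigma)$.

(b) $N\eta\le K(1+s+\sigma)(1+\eta/\sigma)$.

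*Proof.* (a) Sum Lemma 1(c) over $i$ with $\ell=\bar\lambda$. By independence, $\sum_imd_i(\hat x_i)$ has variance at most $H$. With (B.2), this gives
$$\sum_i\mathbb E[(\lambda-\bar\lambda)m_i]\ge N\eta^2-\eta\big(\sqrt H+\overline c(s+\sigma)\big).$$
The share terms sum to at most $K\eta$ by (B.5). The price terms sum to
$$\mathbb E\int_0^1\rho(S)(t-\bar\lambda)S\,dt\le\sigma\mathbb E\kappa\le A\eta, \tag{B.8}$$
because $|S|\le\sigma$ wherever $\rho(S)>0$. This is where self-balancing is used. Hence
$$N\eta^2\le K\eta(1+s+\sigma+\sqrt H)+KN^{-2},$$
which yields (a).

(b) Now take $\ell_i=\mathbb E[\lambda\mid\omega_i]=\bar\lambda+e_i$, and put $e=(\sum_ie_i^2)^{1/2}$. The $e_i$ are projections of $\lambda-\bar\lambda$ onto mutually orthogonal subspaces, so $\|e\|\le\eta$. Also $\lambda-\ell_i$ is orthogonal to every function of $\omega_i$. Therefore
$$\begin{aligned}\sum_i\mathbb E[(\lambda-\ell_i)m_i]&=N\eta^2-\|e\|^2-\sum_i\mathbb E\big[(\lambda-\ell_i)(md_i(x_i)-md_i(\hat x_i))\big]\\&\ge(N-1)\eta^2-2\overline c\,\eta(s+\sigma),\end{aligned}$$
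using (B.2) and $|t-\ell_i|\le|t-\bar\lambda|+e$. The last bound and (B.5) show that the share terms sum to at most $K\eta$.

The price terms differ from (B.8) by $\mathbb E\int\rho(S)\sum_ie_ib_i\,dt$. By (B.2), this is at most
$$\|\kappa\|\Big(\Big\|\sum_ie_i\hat x_i\Big\|+\|eY\|+\sigma\eta\Big)$$
in absolute value. The sum $\sum_ie_i\hat x_i$ has independent terms, so its variance is at most $\eta^2$. Its mean is $\sum_i\mathrm{Cov}(e_i,\hat x_i)$, which is at most $\eta s$ in absolute value. Finally $\mathbb E[Y^2\mid\omega_i]\le s^2+4$, so $\|eY\|^2\le\eta^2(s^2+4)$. With (B.7) we obtain
$$(N-1)\eta^2\le K\eta(1+s+\sigma)(1+\eta/\sigma)+KN^{-2},$$
which yields (b). ∎

### 4) A stable price forces small markups

**Lemma 3.** If $\sigma>\sqrt N$, then $\Lambda\le K$. If $\sigma\le\sqrt N$, then $\Lambda\le K(1+N\eta^2/\sigma^2)$.

*Proof.* In both cases we sum Lemma 1(a) over $i$. The share terms sum to at most $K$ by (B.5).

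For $\sigma>\sqrt N$, take $h_i=y_i-b_i$. Then $h_i(\lambda)m_i\ge m_i^2/\overline c$. Hence $\Lambda\le K(1+N\mathbb E\kappa)\le K$, by (B.7) and Lemma 2(a).

For $\sigma\le\sqrt N$, Lemma 2(a) gives $N\eta^2\le K$. Take $h_i=y_i(\bar\lambda)-b_i$ and put $v_i=\bar\lambda-md_i(x_i)$. By A1, $h_i(\lambda)v_i\ge v_i^2/\overline c$ and $|h_i(\lambda)|\le|v_i|/\underline c$. Since $m_i=v_i+\lambda-\bar\lambda$,
$$h_i(\lambda)m_i\ge m_i^2/(4\overline c)-K(\lambda-\bar\lambda)^2 .$$
Moreover $|h_i(t)|\le|g_i|/\underline c+|b_i(t)-\hat x_i|$. So (B.2) gives
$$\Lambda\le K+K\|\kappa\|\Big(\Big\|\sum_i|g_i|\Big\|+s+\sigma\Big).$$
By (B.2) and (B.3),
$$\Big\|\sum_i|g_i|\Big\|\le\sqrt{N\Lambda}+N\eta+\overline c(s+\sigma)\le\sqrt{N\Lambda}+K\sqrt N .$$
Thus $\Lambda\le K+K(\sqrt N\eta/\sigma)(\sqrt\Lambda+1)$, and the claim follows. ∎

### 5) Markets whose bids supply their own noise

**Lemma 4.** There is a constant $s_0$ such that $\sigma\le1$ and $s\ge s_0$ imply $\Lambda\le K$.

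*Proof.* We take $s$ large throughout. Let $Z(t)=S(t)-\xi$. This is an atomless sum of independent variables with values in $[-1,1]$, and its mean is $\mu(t)$. Let $v(t)$ be its standard deviation. Since
$$\sum_i\mathbb E(b_i(t)-\hat x_i)^2\le2|\mu(t)-\mu(t_*)|\le2|\mu(t)|,$$
we have $|v(t)-s|\le1+\sqrt{2|\mu(t)|}$. Put $w=s^{5/4}$ and, for $t<1$,
$$\tau(t)=\min\{\mathbb P(\lambda\le t),\mathbb P(\lambda>t)\}=\min\{\mathbb P(Z(t)>0),\mathbb P(Z(t)<0)\}.$$
Chebyshev's inequality gives $\tau(t)\le\min\{1,\eta^2/(t-\bar\lambda)^2\}$, so
$$\int_0^1\tau^{3/4}dt\le6\eta . \tag{B.9}$$

*Two probability bounds.* If $|\mu(t)|\ge w$, then $v(t)\le2s^{-1/4}|\mu(t)|$. Bernstein's inequality gives
$$\mathbb P\big(|Z(t)-\mu(t)|\ge|\mu(t)|/2\big)\le2e^{-\sqrt s/K}\le s^{-4}. \tag{B.10}$$

If $|\mu(t)|\le w$, then $s/2\le v(t)\le2s$. We use Cramér's estimate in the form proved by Feller [18]. Let $\bar\Phi$ be the standard normal tail. A sum $Z$ of independent $[-1,1]$-valued variables, with mean $\mu$ and sufficiently large standard deviation $v$, satisfies
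$$\mathbb P(Z>\mu+qv)=\bar\Phi(q)\big(1+O((1+|q|^3)/v)\big),\qquad-1\le q\le v^{1/3},$$
with absolute constants. For $q\le0$ this is the Berry–Esseen theorem.

By symmetry assume $\mu(t)\le0$, and put $q=|\mu(t)|/v(t)\le2s^{1/4}$. Shifting $q$ by $2/v(t)$ changes $\bar\Phi(q)$ by a factor $1+O((1+q)/s)$. So the probabilities that $Z(t)$ exceeds $-2$, $0$ and $2$ all equal $\bar\Phi(q)(1+O((1+q^3)/s))$. It follows that $\tau(t)\ge\bar\Phi(q)/2$ and
$$\mathbb P(|Z(t)|\le2)\le K(1+q^3)\bar\Phi(q)/s\le K\tau(t)^{3/4}/s . \tag{B.11}$$

*A finite deviation.* Let $t_0=\inf\{t:\mu(t)\ge-w\}$, with $\inf\emptyset=1$. For $t_0<t<1$,
$$\mathbb P(-2\le Z(t)<0)\le K\tau(t)^{3/4}/s .$$
This is (B.11) when $\mu(t)\le w$. When $\mu(t)>w$, it holds because $\mathbb P(Z(t)<0)=\tau(t)\le s^{-4}$.

Let prosumer $i$ deviate to
$$b_i^\uparrow(t)=\max\big\{b_i(t),\ \min\{y_i(t),\,1+N(t-t_0)\}\big\}\in\mathcal B .$$
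This curve equals $b_i$ for $t\le t_0-2/N$, and equals $\max\{b_i,y_i\}$ for $t\ge t_0$. The new price $\lambda'\le\lambda$ satisfies, by (B.9),
$$\mathbb E(\lambda-\lambda')\le\frac2N+\int_{t_0}^1\mathbb P(-2\le Z(t)<0)\,dt\le K\Big(\frac1N+\frac\eta s\Big).$$
Let $\mathcal E^\uparrow$ be the event that $t_0=0$ or $Z(t_0)<-2$. On this event $\lambda'\ge t_0$. If $t_0>0$ then $\mu(t_0)\le-w$, so by (B.10) the event fails with probability at most $s^{-4}$.

Write $y=y_i(\lambda)$ and let $x'$ be the new sale. By (M) and monotonicity, $x_i\le x'\le\max\{x_i,y\}$. Concavity then gives $u_i(\lambda,x')\ge u_i(\lambda,x_i)$. On $\mathcal E^\uparrow\cap\{x_i<y\}$ we also have
$$y\ge x'\ge y_i(\lambda')\ge y-(\lambda-\lambda')/\underline c .$$
Since $|x'|\le1$, the deviation gains at least
$$B_i\mathbf 1\{x_i<y\}\mathbf 1_{\mathcal E^\uparrow}-K(\lambda-\lambda').$$
Its expected gain is nonpositive, so
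$$\mathbb E\big[B_i\mathbf 1\{x_i<y\}\mathbf 1_{\mathcal E^\uparrow}\big]\le K(1/N+\eta/s).$$
The reflection $t\mapsto1-t$, $x\mapsto-x$, $\xi\mapsto-\xi$ preserves the assumptions and, up to null events, the clearing rule. It gives the same bound for $\{x_i>y\}$ on a corresponding event $\mathcal E^\downarrow$. Neither event depends on $i$.

*Conclusion.* Let $\mathcal E=\mathcal E^\uparrow\cap\mathcal E^\downarrow$, so that $\mathbb P(\mathcal E^c)\le2s^{-4}$. By Lemma 2(a), $N\eta^2\le K$. Then (B.4) gives $H\le2\Lambda+Ks$, and Lemma 2(a) improves to $N\eta\le K(s+\sqrt\Lambda)$. Summing over $i$ and using (B.1),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_im_i^2\Big]\le K(1+N\eta/s)\le K(1+\sqrt\Lambda).$$
Independence gives $\mathrm{Var}\,G\le KH$, so $\|G\|\le H+K$. By (B.4) and Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_im_i^2\Big]\le2\mathbb E[\mathbf 1_{\mathcal E^c}(G+W)]\le K+Ks^{-2}(\|G\|+s)\le K+Ks^{-2}\Lambda .$$
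For large $s_0$, adding the two bounds gives $\Lambda\le K(1+\sqrt\Lambda)+\Lambda/2$. Hence $\Lambda\le K$. ∎

### 6) Completion of the proof

There are three cases.

- If $\sigma\ge1$, Lemmas 2(a) and 3 give $\Lambda\le K$.
- If $\sigma<1$ and $s\ge s_0$, Lemma 4 gives $\Lambda\le K$.
- If $\sigma<1$ and $s<s_0$, Lemma 2(b) gives $N\eta\le K'(1+\eta/\sigma)$ for a constant $K'$.

In the last case, choose $K_0\ge2K'$. Then $\sigma\ge K_0/N$ implies
$$\eta\le2K'/N, \tag{B.12}$$
and Lemma 3 gives $\Lambda\le K(1+1/(N\sigma^2))$. ∎

## Appendix C: Proof of Proposition 3

We keep the notation of Appendix B. By Proposition 2 we may assume $K_0/N\le\sigma<N^{-1/2}$. Now only $\xi$ is random, so $Y=0$. By (B.12) and (B.7), $\eta\le K/N\le K\sigma$ and $\kappa\le K$.

Let $\pi_i=\int\rho(S)\,db_i$. By (B.5), $\sum_i\pi_i\le1$, so there is an index $j$ such that $\pi_i\le\frac12$ for all $i\neq j$. Lemma 1(b), together with (B.2), (B.3) and (B.5), gives $(1-\pi_i)|g_i|\le\kappa|\hat x_i|+K\sigma$. Hence
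$$|g_i|\le2\kappa|\hat x_i|+K\sigma\qquad(i\neq j). \tag{C.1}$$
Using (B.4), $|g_j|\le K$ and $N\sigma^2\le1$, we obtain
$$\Lambda\le K\Big(1+\kappa^2\sum_i\hat x_i^2\Big).$$
We are done if $\kappa=0$ or $\sum_i|\hat x_i|\le10$. Otherwise it suffices to prove $\kappa\le KN^{-1/2}$.

Since $\kappa>0$, some $t$ has $\rho(S(t))>0$, and (B.2) gives $|\sum_i\hat x_i|\le2$. So among the prosumers $i\ne j$, total sales and total purchases differ by at most $3$ and sum to more than $9$. Their ratio thus lies in $[\frac12,2]$. Scaling down the larger side gives weights $\alpha_i\in[\frac12,1]$ with
$$\sum_{i\ne j}\alpha_i\hat x_i=0 .$$

Sum Lemma 1(c), with $\ell=\bar\lambda$, over $i\ne j$ using these weights. Wherever $\rho(S)>0$, (B.2), (B.3) and (C.1) give
$$\Big|\sum_{i\ne j}\alpha_ib_i(t)\Big|\le\sigma,\qquad|m_i(t)|\le|t-\bar\lambda|+K(\kappa+\sigma)\quad(i\ne j).$$
Together with (B.5), this yields
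$$\frac{N-1}2\eta^2\le\sigma\int_0^1\rho(S)|t-\bar\lambda|\,dt+\eta^2+K(\kappa+\sigma)\eta+KN^{-2}.$$

Apply (B.6) with $\Psi(t)=(t-\bar\lambda)|t-\bar\lambda|/2$. By Hölder's inequality and A3, the first term on the right is at most
$$A\big(\mathbb E|\lambda-\bar\lambda|^3\big)^{2/3}\le A\eta^{4/3}.$$
Also $\kappa\eta\le AN\eta^2/K_0$, which is absorbed on the left when $K_0$ is large. Thus
$$N\eta^2\le K(\eta^{4/3}+\sigma\eta+N^{-2}).$$
Whichever term on the right is largest, $\eta\le KN^{-3/2}$. By (B.7), $\kappa\le KN^{-1/2}$. ∎

## Appendix D: Proof of Proposition 4

We first check that the first-order condition of [5] is sufficient in our examples.

**Lemma 5.** Let the costs have the form (3), and let all bids be nondecreasing $C^1$ functions $[0,1]\to\mathbb R$. Let $I\subset[0,1]$ be a closed interval on which all bids lie in $[-\frac12,\frac12]$, and such that $S(I)$ contains every possible net load. Suppose $r_i=\sum_{j\ne i}b_j'$ is positive, is constant on each side of $I$, and satisfies
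$$b_i(t)=\big(t-\theta_i-2b_i(t)\big)r_i(t),\qquad t\in I. \tag{D.1}$$
Then, after all bids are clipped to $[-1,1]$, prosumer $i$'s bid is a best response for every possible net load.

Note that (D.1) places $b_i(t)$ between $0$ and $y_i(t)$, so it implies $|b_i|\le\frac12$ on $I$.

*Proof.* Fix a net load $z=S(\lambda)$ with $\lambda\in I$, and first ignore clipping. An interior price $t$ forces the sale $w(t)=z-\sum_{j\ne i}b_j(t)$. By (D.1), the profit $u_i(t,w(t))$ has derivative $(1+2r_i)(z-S(t))$ on $I$. It is $C^1$ on $[0,1]$ and concave on each side of $I$. So it is maximized at $\lambda$.

At price $1$, smaller sales than $w(1)$ are also possible. They are no better, because $w(1)\le x_i\le y_i(1)$. Price $0$ is symmetric.

Now suppose a deviation against the clipped bids gives a price $t>\lambda$ at which some other bid is clipped. The others then sell at least $\frac12$ more, so $i$ sells some $w\le x_i-\frac12\le0$. Against the unclipped bids, the constant bid $w$ gives a price at most $t$, and hence at least the same profit. So the deviation is unprofitable. The case $t<\lambda$ is symmetric. ∎

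In both constructions below, the bids are defined on $I$, extended by their tangent lines, and clipped.

**Part 1.** Let $N=2n$. The prosumers with $\theta_i=0$ bid $b_+$, and the others bid $b_-$. Put
$$r_+=\frac{b_+}{t-2b_+},\qquad r_-=\frac{b_-}{t-1-2b_-},$$
and solve
$$b_\pm'=\frac{nr_\mp-(n-1)r_\pm}{2n-1},\qquad b_\pm(\tfrac12)=\pm\delta .$$
Then $r_\pm=(n-1)b_\pm'+nb_\mp'$, so (D.1) holds.

At $t=\frac12$, both $r_\pm$ equal $r_0=\delta/(\frac12-2\delta)>0$. Near the initial point the vector field is smooth and bounded uniformly in $n$. Hence there is $k'>0$, independent of $n$, such that the solution exists on $I=\{|t-\frac12|\le k'/n\}$ and satisfies $|r_\pm-r_0|\le r_0/(4n)$ there. Consequently
$$r_0/2\le(2n-1)b_\pm'\le3r_0/2,\qquad S'\ge r_0/2 .$$
Since $S(\frac12)=0$, the set $S(I)$ contains $[-k/N,k/N]$ with $k=k'r_0$. The slope limit holds for large $N$, and Lemma 5 gives an equilibrium.

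At $\xi=0$ its social cost is $N(\delta^2-\delta/2)$, while the optimum is $-N/16$. The difference is $N(\frac14-\delta)^2$. Both costs are Lipschitz in $\xi$ with an absolute constant, because all sales move in the same direction. This proves Part 1.

**Part 2.** Let $n=N-1$. We parametrize the bids by the net load $z\in[-\sigma,\sigma]$. At price $\lambda(z)$, each of the $n$ identical prosumers bids $R(z)/n$, and prosumer 1 bids $x_1=z-R(z)$. Put
$$d=\tfrac12+2R/n-\lambda,\qquad r=\frac{x_1}{\lambda-2x_1},$$
and consider
$$\lambda'=\frac{nd}{dr-R},\qquad R'=r\lambda' .$$
This system has the constant solution $R=-\frac18$, $\lambda=\frac12-\frac1{4n}$. Along it, $d=0$, $x_1>0$ and $\lambda-2x_1\ge\frac1{16}$.

Lower $\lambda(0)$ slightly. The perturbed solution exists on $[-\sigma,\sigma]$ and stays close to the constant one. It has $d>0$ throughout, since $d'=(2r/n-1)\lambda'$ is a bounded multiple of $d$. For a small enough perturbation,
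$$\lambda'>0,\qquad0<R'<1,\qquad\lambda-2x_1\ge\tfrac1{17}.$$
So all bids are increasing $C^1$ functions of the price on $I=[\lambda(-\sigma),\lambda(\sigma)]$.

Prosumer 1 faces the slope $r$. Each other prosumer faces the slope $1/\lambda'-r/n=-R/(nd)$. Thus (D.1) holds for everyone, and Lemma 5 gives an equilibrium.

The marginal disutilities of prosumers 1 and 2 are $2x_1$ and $\lambda+d$, which differ by some $\gamma\ge\frac1{17}$. Transferring $\gamma/4$ of output between them saves $\gamma^2/8\ge1/2312$. ∎

## Appendix E: Proof of Proposition 5

Let $N=2n$ and $\beta=e^{-8(\bar\sigma+2)}/100$. The first $n$ prosumers have $\theta_i=\frac12$ and bid the inverse of
$$T(x)=\frac12+\frac{2(n-1)}{n-2}x+\beta(8x^+)^{n-1}.$$
This is one of the familiar nonlinear symmetric solutions of the equation in [5]. The other $n$ prosumers bid the constant $\frac14$ and have a common coefficient $\theta$, chosen below.

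Since $xT'(x)=(n-1)(T(x)-\frac12-2x)$, the first group satisfies (D.1) on $I=[0,1]$. When the net load is $3N/16+z$, the price is $P(z)=T(\frac18+z/n)$. As $n\to\infty$,
$$P(z)\to\tfrac34+\beta e^{8z}$$
together with its first two derivatives, uniformly for $|z|\le\bar\sigma+2$. For large $n$, on that range,
$$0<P<1,\qquad P'>0,\qquad0<P''<1,\qquad P'-P''/4<0 .$$
By Lemma 5, the first group is best responding.

Suppose a member of the second group deviates and sells $\frac14+w(\xi)$. Then $|w|\le2$, and $w$ is nondecreasing because bids are monotone. His profit is
$$\Pi(\xi,w)=P(\xi-w)(\tfrac14+w)-(\tfrac14+w)^2-\theta(\tfrac14+w).$$
For admissible sales, $\partial_w^2\Pi=P''\cdot(\frac14+w)-2P'-2<0$. The derivative at $w=0$ is
$$\psi(\xi)=P(\xi)-P'(\xi)/4-\tfrac12-\theta,$$
which is decreasing in $\xi$. Choose $\theta$ so that $\mathbb E\psi(\xi)=0$. Then
$$\theta=\tfrac14-\beta\,\mathbb Ee^{8\xi}+o(1)\in[0,\tfrac12].$$
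By concavity, the expected gain from the deviation is at most $\mathbb E[w\psi]=\mathrm{Cov}(w,\psi)$. This is nonpositive because $w$ is nondecreasing and $\psi$ is decreasing. The profile is therefore an equilibrium, and all sales are positive for large $n$.

The first group has marginal disutility $\frac34+o(1)$. By Jensen's inequality, the second has $\theta+\frac12\le\frac34-\beta+o(1)$. All error terms are uniform in $\sigma\le\bar\sigma$, so the gap is at least $\beta/2$ for large $n$. Reallocating within each of $n$ pairs saves at least $\beta^2/32$ per pair. Hence $\mathrm{Loss}\ge\beta^2N/64$. ∎
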